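\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lcm}{lcm}

\title{The First Entry-Robust Replica Can Be\\ Doubly Exponentially Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

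\begin{document}

\maketitle

\begin{abstract}
We study how many times a quasilinear economy with $m$ indivisible goods must
be replicated before competitive equilibrium survives the arrival of any one
entrant. Valuations are monotone, incumbents have no use for a second copy of
a good, and the entrant may want any number of copies. If some replica is
entry-robust, then the first such replica has size at most
$2^{2^{m+O(\log m)}}$. We construct economies in which it has size at least
$2^{2^{m-O(\log m)}}$. They have two incumbents, all their replicas have an
equilibrium before entry, and every replica that is not robust is upset by a
single-minded entrant. Approximate robustness involves no such delay: the
worst-case total regret after entry either obeys one explicit bound in all
replicas or grows at least linearly. For subadditive incumbents, approximate
robustness implies exact robustness of some replica, and the worst-case size
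of the first one is $m^{(1/2+o(1))m}$.
\end{abstract}

\section{Introduction}

Indivisibilities are usually thought to matter less in larger markets. Several
agents of the same type can take different bundles, and together they behave
like one agent with convex preferences. It is natural to expect that size also
protects a market against a disruptive newcomer. How large must the market
become for this protection to be exact?

The convexifying effect of large numbers is well understood for a closed
population. Large economies have approximate equilibria \citep{Starr1969},
quasilinear continuum economies have exact ones \citep{AWW2013}, and suitable
replicas of partitioning games have nonempty cores \citep{KW1982}.
\citet{Yang2026} introduces a requirement for open populations. An economy is
\emph{universally entry-robust} if it has a competitive equilibrium both on its
own and together with any single entrant. Yang proves that this happens exactly
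when the incumbents' aggregate welfare valuation is additive, and proposes
comparing the exact requirement with approximate robustness in large replicas.

We carry out that comparison. Replication can turn a nonadditive aggregate
valuation into an additive one, so it enlarges the class of economies covered
by Yang's positive result. The number of replications required can, however, be
enormous. Among economies with $m$ goods that have an entry-robust replica, let
$\bar\rho(m)$ be the largest possible size of the first one. Our main result is
\[
\boxed{\log_2\log_2\bar\rho(m)=m+O(\log m).}
\]
Here agents and goods are both replicated, and an incumbent gains nothing from
a second copy of a good. As in Yang's definition, the entrant need not be
small. For comparison, every economy has a replica of size at most $m^{m/2}$
with an ordinary competitive equilibrium.

The lower bound comes from the entrant's freedom to choose what is left. By
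taking all copies of the goods outside a set $B$, the entrant leaves the
incumbents with a replica of the submarket $B$. That submarket may clear at
the relevant prices only when the number of replications is a multiple of some
period. Robustness needs all submarkets to clear for the same number of
replications. We show that two incumbents suffice to give $2^m/m^{O(1)}$
submarkets periods that are consecutive large integers. Their least common
multiple is doubly exponential.

The upper bound shows that there is no larger source of delay. Provided that
some replica is robust, every common multiple of $2^m$ suitable periods is
robust once it exceeds a threshold $2^{O(m^2)}$. The bound depends neither on
the number of incumbents nor on the magnitudes of their values.

Three further results complete the comparison. First, we characterize
approximate robustness and show that it need not yield exact robustness of any
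replica. Second, for subadditive incumbents it does, and the worst-case delay
falls to $m^{(1/2+o(1))m}$. Third, the nonempty sets that arise as sets of
robust replica sizes are precisely those closed under addition.

Section~\ref{sec:model} sets up replication, and Section~\ref{sec:prelim}
proves two lemmas. Section~\ref{sec:approx} treats approximate robustness.
Section~\ref{sec:construction} builds economies with prescribed periods, and
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:interp}
examines the sources of the delay. Section~\ref{sec:existing} discusses earlier
work, and Section~\ref{sec:conclusion} concludes.

\section{Model and replication}
\label{sec:model}

An economy $\M=\langle N,A;(v_i)_{i\in N}\rangle$ consists of a finite nonempty
set $N$ of incumbents, a set $A$ of $m\geq1$ goods, and valuations
$v_i:2^A\to\R_+$. All valuations, including those of entrants, are monotone and
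vanish on the empty set. At item prices $p$, a bundle $S$ gives agent $i$
utility $v_i(S)-p(S)$, where $p(S)=\sum_{a\in S}p_a$. An \emph{allocation}
partitions the goods among the agents, with empty bundles allowed. An agent's
\emph{regret} is her largest attainable utility minus the utility of her
assigned bundle. A \emph{competitive equilibrium} consists of prices and an
allocation at which all regrets vanish.

The \emph{aggregate welfare valuation} $v_N(B)$ is the largest total value of a
partition of $B$ among the incumbents. We write $\M\oplus w$ for the economy
with one more agent, whose valuation is $w$. The economy $\M$ is
\emph{universally entry-robust}, or simply \emph{robust}, if $\M$ and all the
economies $\M\oplus w$ have competitive equilibria. We use the following
characterization.

\begin{theorem}[{\citealp[Theorem 5.1]{Yang2026}}]
\label{thm:yang}
An economy is robust if and only if its aggregate welfare valuation is
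additive.
\end{theorem}

We also use the standard fact that equilibrium prices support every
welfare-maximizing allocation \citep[Lemma 3.1]{Yang2026}.

\begin{definition}[Replicas]
For $r\geq1$, the replica $\M^r$ has the goods $\Omega=A\times[r]$, where
$[r]=\{1,\dots,r\}$, and $r$ agents of each type $i\in N$. An agent of type $i$
values $X\subseteq\Omega$ at $v_i(\pi(X))$, where $\pi:\Omega\to A$ is the
projection. Let
\[
R(\M):=\{r\geq1:\M^r\text{ is robust}\}.
\]
When this set is nonempty, let $\rho(\M)$ be its least element. Let
$\bar\rho(m)$ be the supremum of $\rho(\M)$ over all economies with $m$ goods
and $R(\M)\neq\varnothing$.
\end{definition}

A replica is an economy in the original sense. Prices may differ between
copies, and an entrant may have any valuation on $\Omega$. An entrant is
\emph{single-minded} if she has one fixed value for all supersets of some
bundle and value zero otherwise.

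\begin{definition}[Approximate robustness]
Let $\Gamma_r(\M)$ be the supremum, over entrants $w$, of the infimum of total
regret in $\M^r\oplus w$ over all prices and allocations. The economy $\M$ is
\emph{approximately robust} if $\Gamma_r(\M)/r\to0$.
\end{definition}

\section{Two preliminary observations}
\label{sec:prelim}

Put $q_a:=\max_{i\in N}v_i(\{a\})$. A bundle $S\subseteq A$ is \emph{tight} for
type $i$ if $v_i(S)=q(S)$. Let $\T_i$ be the family of these bundles; it
contains the empty set. With $\one_S$ denoting the indicator vector of $S$, set
\[
\Sigma_r:=\Bigl\{\sum_{i\in N}\sum_{t=1}^r\one_{S_{it}}:S_{it}\in\T_i\Bigr\},
\qquad
Q_r:=\{0,1,\dots,r\}^A.
\]
Thus $Q_r$ lists the supplies that an entrant can leave behind, and $\Sigma_r$
lists those that the incumbents can divide into tight bundles. Each $z\in Q_r$
equals $\sum_{t=1}^r\one_{L_t}$, where the \emph{level sets}
$L_t=\{a:z_a\geq t\}$ form a chain. We write $v_i\leq q$ if $v_i(S)\leq q(S)$
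for all $S\subseteq A$.

\begin{lemma}[Robust replicas]
\label{lem:tiling}
The replica $\M^r$ is robust if and only if $v_i\leq q$ for all $i$ and
$Q_r\subseteq\Sigma_r$. In particular, $R(\M)$ is closed under addition.
\end{lemma}

\begin{proof}
If an incumbent holds two copies of a good, then another holds none, and
passing one copy on does not reduce welfare. The aggregate value of a set with
$z_a$ copies of each good $a$ is therefore
\[
V_r(z)=\max\Bigl\{\sum_{i,t}v_i(S_{it}):S_{it}\subseteq A,\
\sum_{i,t}\one_{S_{it}}=z\Bigr\}.
\]
One copy of $a$ has aggregate value $q_a$. By Theorem~\ref{thm:yang}, $\M^r$ is
robust exactly when $V_r(z)=q\cdot z$ on $Q_r$. This identity implies
$v_i(S)\leq V_r(\one_S)=q(S)$. When $v_i\leq q$ for all $i$, we have
$V_r(z)\leq q\cdot z$, with equality exactly when $z\in\Sigma_r$. This proves
the equivalence. The last assertion follows from $Q_{r+r'}=Q_r+Q_{r'}$ and
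$\Sigma_{r+r'}=\Sigma_r+\Sigma_{r'}$.
\end{proof}

Tight families can be prescribed. Suppose that each family $\F_i\subseteq2^A$
contains the empty set and that each singleton lies in some $\F_i$. The
valuations
\begin{equation}
\label{eq:valuation}
v_i(S)=
\begin{cases}
|S|,&S\in\F_i,\\
|S|-1,&S\notin\F_i
\end{cases}
\end{equation}
are monotone and satisfy $q=\one_A$, $v_i\leq q$, and $\T_i=\F_i$.

\begin{example}[Replication may create robustness]
\label{ex:parity}
Let $A=\{1,2,3,4\}$ and use \eqref{eq:valuation} for two incumbents. Let $\F_1$
consist of the subsets of $\{1,3\}$ and of $\{2,4\}$, and let $\F_2$ consist of
the subsets of $\{1,2\}$ and of $\{3,4\}$. The four pairs cover every good
twice, and deleting goods from them shows that $Q_2\subseteq\Sigma_2$. A
division of $r\one_A$ into tight bundles must give every agent a pair and must
use each pair $r/2$ times. So $\M^r$ is robust exactly when $r$ is even.
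\end{example}

The second observation is the usual extreme-point proof of the
Shapley--Folkman lemma, together with a bound on denominators.

\begin{lemma}[Fractional assignments]
\label{lem:vertex}
Let $\F_1,\dots,\F_n$ be nonempty families of subsets of $A$, and let $z$ be an
integer vector in $\sum_j\conv\{\one_S:S\in\F_j\}$. There are probability
distributions $\lambda_j$ on $\F_j$ with
$\sum_{j,S}\lambda_{jS}\one_S=z$ such that all but at most $m$ of them are point
masses, and all the probabilities have a common denominator at most $m^{m/2}$.
\end{lemma}

\begin{proof}
Take an extreme point $\lambda$ of the polytope of distributions representing
$z$, and choose $S_j$ in the support of $\lambda_j$. Then
\[
\sum_{(j,S):\,S\neq S_j,\ \lambda_{jS}>0}\lambda_{jS}(\one_S-\one_{S_j})
=z-\sum_j\one_{S_j}.
\]
The vectors on the left are linearly independent, since a dependence would
allow us to perturb $\lambda$ in two opposite directions. Hence there are at
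most $m$ of them. Their entries lie in $\{-1,0,1\}$ and the right side is
integral. Cramer's rule and Hadamard's inequality give the common denominator.
\end{proof}

\section{Approximate entry robustness}
\label{sec:approx}

Call $\M$ \emph{additive in the limit} if $v_i\leq q$ for all $i$ and
$\one_B\in\conv\Sigma_1$ for all $B\subseteq A$. By Lemma~\ref{lem:tiling}, this
holds whenever $R(\M)\neq\varnothing$. If it holds, then
Lemma~\ref{lem:vertex} gives each $B\subseteq A$ an integer \emph{period} $d_B$
with
\begin{equation}
\label{eq:period}
1\leq d_B\leq m^{m/2},
\qquad
d_B\one_B\in\Sigma_{d_B}.
\end{equation}

\begin{proposition}[Approximate robustness]
\label{prop:approx}
If $\M$ is additive in the limit, then $\Gamma_r(\M)\leq m\,q(A)$ for every
$r\geq1$. Otherwise $\liminf_r\Gamma_r(\M)/r>0$.
\end{proposition}

\begin{proof}
Suppose that $\M$ is additive in the limit. Price every copy of $a$ at $q_a$, so
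that each incumbent's largest utility is zero. Give the entrant a
utility-maximizing bundle, and let $z\in Q_r$ be the remaining supply. Since
$z/r\in[0,1]^A\subseteq\conv\Sigma_1$, Lemma~\ref{lem:vertex} applies to $z$ and
the tight families of the $r|N|$ incumbents. Give each incumbent with a point
mass her tight bundle. At most $m$ copies of each good remain. Divide these
arbitrarily among the other incumbents. Total regret is at most the price of
these copies, which is at most $m\,q(A)$.

Now suppose that $\varepsilon_r:=\Gamma_r(\M)+1=o(r)$ along a subsequence. Let
$V$ be the aggregate valuation of $\M^r$, and take Yang's canonical entrant
$w(Y)=V(\Omega)-V(\Omega\setminus Y)$. Choose prices $p$ and an allocation with
total regret at most $\varepsilon_r$. Total utility at any allocation is at
most $V(\Omega)-p(\Omega)$. For any $X,X'\subseteq\Omega$, the incumbents could
instead buy the parts of an optimal partition of $X$, and the entrant could buy
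$\Omega\setminus X'$. Consequently,
\[
[V(X)-p(X)]-[V(X')-p(X')]\leq\varepsilon_r.
\]
Taking $X$ or $X'$ empty gives $|V-p|\leq\varepsilon_r$ on all sets. Since
$V(\{a\}\times[r])=rq_a$, it follows that
\[
|V_r(r\one_B)-rq(B)|\leq(m+1)\varepsilon_r
\qquad\text{for all }B\subseteq A.
\]
As $V_r(r\one_B)\geq rv_i(B)$, we obtain $v_i\leq q$. Next, let
$\lambda^r_{iS}$ be the share of type $i$ that receives $S$ in an assignment
attaining $V_r(r\one_B)$. Then
\[
\sum_{i,S}\lambda^r_{iS}\one_S=\one_B,
\qquad
\sum_{i,S}\lambda^r_{iS}\,[q(S)-v_i(S)]\to0
\]
along the subsequence. Any limit point of $\lambda^r$ is supported on tight
bundles, so $\one_B\in\conv\Sigma_1$. Thus $\M$ is additive in the limit.
\end{proof}

\begin{example}[Approximately robust, but never robust]
\label{ex:never}
Add a fifth good to Example~\ref{ex:parity}. Enlarge $\F_1$ by the sets
$S\cup\{5\}$ with $S\subseteq\{1,4\}$ or $S\subseteq\{2,3\}$, and keep $\F_2$.
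Then $2\one_B\in\Sigma_2$ for every $B$. Type 2 takes the intersections of $B$
with $\{1,2\}$ and $\{3,4\}$. Type 1 takes its intersections with $\{1,3\}$ and
$\{2,4\}$ if $5\notin B$, and with $\{1,4,5\}$ and $\{2,3,5\}$ otherwise. So the
economy is approximately robust.

However, $z=(r,r,r,r,1)$ never belongs to $\Sigma_r$. In a division into tight
bundles, each of the $2r$ agents would hold two of the first four goods. The
form $z_1-z_2-z_3+z_4$ would equal $\pm2$ on the bundle containing good $5$ and
zero on every other bundle. But it vanishes at $z$.
\end{example}

\section{Economies with prescribed periods}
\label{sec:construction}

A \emph{$(k,c)$-matrix} has $k$ rows, at least one column, entries in
$\{-1,0,1\}$, and at most $c$ nonzero entries in each column. For such a matrix
$G$, let $Z(G)$ be the set of $r\geq1$ for which some $r$ columns, with
repetition allowed, sum to zero.

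The next proposition places a different matrix in each of many submarkets. Its
point is that the resulting conditions do not interfere with one another, and
that no other supply in $Q_r$ imposes a further condition. Fix a collection of
disjoint two-element subsets of $A$, called \emph{couples}. In each couple, call
one good \emph{positive} and the other \emph{negative}.

\begin{proposition}[Independent submarkets]
\label{prop:embed}
Let $k,c\geq1$, and let $\Code$ be a nonempty family of $h$-element subsets of
$A$. Suppose that every member contains at least $2k+c$ couples and that
$|B\setminus B'|>2c$ for distinct $B,B'\in\Code$. Let $G_B$ be a $(k,c)$-matrix
for each $B\in\Code$. Then there is an economy $\M$ on $A$ with two incumbents of
the form \eqref{eq:valuation} such that
\[
R(\M)=\bigcap_{B\in\Code}Z(G_B).
\]
If also $h\leq m-2$, then every $\M^r$ has a competitive equilibrium, and for
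every $r\notin R(\M)$ there is a single-minded $w$ such that $\M^r\oplus w$ has
none.
\end{proposition}

\begin{proof}
\emph{The economy.}
Within each $B\in\Code$, assign two couples to each row of $G_B$ and reserve $c$
further couples, all these couples being distinct. For a column $g$ of $G_B$
with $e$ nonzero entries, let $E_B(g)\subseteq B$ consist of
\begin{itemize}
\item the two positive goods of each row in which $g$ equals $1$;
\item the two negative goods of each row in which $g$ equals $-1$;
\item both goods of each of the first $c-e$ reserved couples.
\end{itemize}
Thus $|E_B(g)|=2c$.

Say that $S$ is \emph{near} $B\in\Code$ if $S\subseteq B$ and $|S|\geq h-2c$.
We will use the following fact:
\begin{equation}
\label{eq:near}
S\subseteq S',\quad S\text{ near }B,\quad S'\text{ near }B'
\quad\Longrightarrow\quad B=B'.
\end{equation}
Indeed, $S\subseteq B\cap B'$ gives $|B\setminus B'|\leq2c$. In particular, a
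set is near at most one member of $\Code$.

Let $\F_1$ consist of the sets that are near no member of $\Code$, together with
all the sets $B\setminus E_B(g)$. Let $\F_2$ consist of the sets with fewer than
$2c$ elements, together with all unions of $c$ couples. Since $h>2c$, both
families contain the empty set. The family $\F_2$ contains all singletons.
Define $v_1$ and $v_2$ by \eqref{eq:valuation}.

\emph{Necessity.}
Let $B\in\Code$ and suppose that $r\one_B\in\Sigma_r$. All bundles in a
corresponding division are subsets of $B$. Those of type 1 have at most $h-2c$
elements, and those of type 2 have at most $2c$. Their sizes sum to $rh$, so all
these bounds are attained. Hence the type 1 bundles are
$B\setminus E_B(g_1),\dots,B\setminus E_B(g_r)$ for some columns $g_t$ of $G_B$,
and the type 2 bundles are unions of couples. The indicator vectors of the
latter sum to $\sum_t\one_{E_B(g_t)}$. This vector therefore has equal entries
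on the two goods of each couple. Applied to a couple assigned to each row, this
says that $\sum_tg_t=0$. We have shown that
\begin{equation}
\label{eq:necessary}
r\one_B\in\Sigma_r\quad\Longrightarrow\quad r\in Z(G_B).
\end{equation}
Lemma~\ref{lem:tiling} now gives $R(\M)\subseteq Z(G_B)$.

\emph{Sufficiency.}
Let $r\in\bigcap_BZ(G_B)$ and $z\in Q_r$. Of the $r$ level sets of $z$, give each
one that is near no member of $\Code$ to a separate agent of type 1. These
bundles are tight. Suppose that $j$ level sets remain. If $j=0$, we are done.
Otherwise, by \eqref{eq:near}, they are all near the same $B$. The remaining
supply $z'$ then satisfies $z'\leq j\one_B$. We must divide it among $j$ agents
of type 1 and all $r$ agents of type 2.

Choose columns $g_1,\dots,g_r$ of $G_B$ that sum to zero, and put
$y=\sum_{t=1}^r\one_{E_B(g_t)}$. The vector $y$ is supported on couples, has
equal entries on the two goods of each couple, and has all entries at most $r$.
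Its entries sum to $2cr$. It thus describes a list of $cr$ couples in which no
couple occurs more than $r$ times. Place equal couples next to each other, and
deal the list cyclically to the $r$ agents of type 2. Each receives $c$ distinct
couples, which form a tight bundle.

Give $B\setminus E_B(g_1),\dots,B\setminus E_B(g_j)$ to the remaining agents of
type 1. Together with type 2, they now hold
\[
j\one_B-\sum_{t=1}^j\one_{E_B(g_t)}+y\geq j\one_B\geq z'.
\]
Delete goods from these bundles until their total is $z'$. The bundles stay
tight: $\F_2$ is closed under taking subsets, and a proper subset of
$B\setminus E_B(g_t)$ is too small to be near any member of $\Code$. Hence
$z\in\Sigma_r$, and Lemma~\ref{lem:tiling} gives $r\in R(\M)$.

\emph{The entrant.}
Suppose that $h\leq m-2$. Then $A$ and all sets $A\setminus\{a\}$ belong to
$\F_1$. Let $\mathbf X$ give $A\times\{t\}$ to the $t$th agent of type 1, for each
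$t\in[r]$. At unit prices, $\mathbf X$ is a competitive equilibrium allocation
of $\M^r$, with welfare $rm$.

If $r\notin R(\M)$, choose $B\in\Code$ with $r\notin Z(G_B)$. Values are integers,
so \eqref{eq:necessary} gives $V_r(r\one_B)\leq rh-1$. Let the entrant be
single-minded for $Y=(A\setminus B)\times[r]$, with value $|Y|+\frac12$. An
allocation in which she receives all of $Y$ has welfare at most $rm-\frac12$, and
any other has welfare at most $rm$. So $\mathbf X$, with nothing for the entrant,
maximizes welfare and would be supported by any equilibrium prices. An agent of
type 1 loses value $1$ by giving up one good, so no such price exceeds $1$. The
entrant would then obtain utility at least $\frac12$ from $Y$, a contradiction.
\end{proof}

A family $\Code$ with $2^m/m^{O(1)}$ members is available when $c$ is constant.
To make use of it, we need about $2^m$ different periods from matrices whose
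columns have boundedly many nonzero entries and whose number of rows is a small
fraction of $m$. Repeated doubling, at one row per binary digit, uses too many
rows. A Hadamard matrix of order $s$ performs $s$ multiplications by $s$ with
only $2s$ rows.

\begin{lemma}[Consecutive periods]
\label{lem:counter}
Let $s\geq2$ be a power of two and let $\ell$ be a positive multiple of $s$.
There is an integer $K\geq s^\ell$ with the following property. For every
integer $0\leq u<s^\ell$, there is a $(2\ell+s-1,\,2s)$-matrix $G_u$ such that
$Z(G_u)$ is the set of positive multiples of $K+u$.
\end{lemma}

\begin{proof}
Let $H$ be an $s\times s$ matrix with entries $\pm1$ and $H^{\mathsf T}H=sI$.
After negating rows, we may assume that its last column consists of ones. Write
$u=\sum_{j=0}^{\ell-1}u_js^j$ with digits $0\leq u_j<s$. Take variables
$x_0,\dots,x_\ell$, $y_0,\dots,y_{\ell-1}$, and $f_1,\dots,f_{s-1}$. For
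$b=0,s,2s,\dots,\ell-s$, impose the equations
\begin{align}
(y_b,\dots,y_{b+s-1})^{\mathsf T}
&=H\,(x_b,\dots,x_{b+s-1})^{\mathsf T},\label{eq:H1}\\
(x_{b+1},\dots,x_{b+s})^{\mathsf T}
&=H^{\mathsf T}(y_b,\dots,y_{b+s-1})^{\mathsf T}.\label{eq:H2}
\end{align}
For $d=1,\dots,s-1$, impose
\begin{equation}
\label{eq:digits}
f_d=\sum_{j<\ell:\ u_j\geq d}x_j.
\end{equation}
Let $G_u$ be the coefficient matrix of these $2\ell+s-1$ homogeneous equations.
Its entries lie in $\{-1,0,1\}$. Each $x_j$ occurs in at most $s+1+(s-1)=2s$
equations, each $y_j$ in $s+1$, and each $f_d$ in one.

Equations \eqref{eq:H1} and \eqref{eq:H2} together are equivalent to
\eqref{eq:H1} and the relations $x_{j+1}=sx_j$ for $0\leq j<\ell$. The solutions
therefore form a line, parametrized by $x_0$. At $x_0=1$ we have $x_j=s^j$, and
each entry on the left of \eqref{eq:H1} has the form
$s^b(s^{s-1}\pm s^{s-2}\pm\dots\pm1)$, which is a positive integer. The $f_d$ are
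nonnegative integers with sum $\sum_ju_js^j=u$. Let $K$ be the sum of all the
$x_j$ and $y_j$ in this solution. It is at least $s^\ell$ and does not depend on
$u$.

The nonzero nonnegative integer solutions are thus those with
$x_0\in\{1,2,\dots\}$, and their coordinate sums are $(K+u)x_0$. These sums are
exactly the elements of $Z(G_u)$.
\end{proof}

\section{The first robust replica}
\label{sec:main}

The upper bound needs one more lemma. We use the proximity theorem of
\citet{CGST1986} in the following form. Let $G$ be an integer matrix with at
most $\nu$ columns, whose square submatrices have determinants at most
$\Delta\geq1$ in absolute value. Suppose that a linear objective attains its
minimum over $\{x\geq0:Gx=b\}$ at $x^*$, and that this set contains an integer
point. Then some optimal integer point differs from $x^*$ by at most $\nu\Delta$
in each coordinate.

\begin{lemma}[One frequent level set suffices]
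\label{lem:pump}
There is an integer $\tau=2^{O(m^2)}$, depending only on $m$, with the following
property. Suppose that $R(\M)\neq\varnothing$, that $d_B$ satisfies
\eqref{eq:period} and divides $r$, and that $B$ occurs at least $\tau$ times
among the $r$ level sets of $z\in Q_r$. Then $z\in\Sigma_r$.
\end{lemma}

\begin{proof}
We first reduce the number of types. For each nonempty $S\subseteq A$, mark $m$
types for which $S$ is tight, or all such types if there are fewer. For any $t$,
a division of a supply in $Q_t$ into tight bundles uses at most $tm$ nonempty
bundles. If an agent of an unmarked type holds $S\neq\varnothing$, then $m$ types
were marked for $S$. One of their $tm$ agents holds nothing and can take over
$S$. Deleting the unmarked types therefore preserves $\Sigma_t\cap Q_t$ for all
$t$. We may thus assume that $|N|\leq n:=m2^m$, so that
$\Sigma_1\subseteq\{0,\dots,n\}^A$.

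Put $\delta=\lceil m^{m/2}\rceil$ and
\[
\nu=(n+1)^m+1,\qquad
\Delta=(m+1)!\,n^{m+1}\delta,\qquad
\kappa_0=\nu\Delta,\qquad
\tau=\kappa_0\delta.
\]
Minimize $\kappa$ over nonnegative variables $\kappa$ and $(x_y)_{y\in\Sigma_1}$,
subject to
\begin{equation}
\label{eq:program}
\sum_{y\in\Sigma_1}x_y\,(1,y)-\kappa\,d_B(1,\one_B)
=(r,z)-\kappa_0\,d_B(1,\one_B).
\end{equation}
The matrix has $m+1$ rows and at most $\nu$ columns. Its entries are bounded in
absolute value by $n$, except in one column, where they are bounded by $\delta$.
So $\Delta$ bounds its subdeterminants.

The set $B$ occurs at least $\kappa_0d_B$ times among the level sets. Hence the
right side of \eqref{eq:program} is a sum of vectors $(1,\one_L)$ with
$L\subseteq A$. Each $\one_L$ lies in $\conv\Sigma_1$, so there is a real
solution with $\kappa=0$, which is optimal.

There is also an integer solution. Take $r_0\in R(\M)$. Then $r_0r\in R(\M)$ by
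Lemma~\ref{lem:tiling}, and so
\[
z+(r_0-1)r\one_B\in Q_{r_0r}\subseteq\Sigma_{r_0r}.
\]
Writing this vector as a sum of $r_0r$ elements of $\Sigma_1$ solves
\eqref{eq:program} with the integer $\kappa=\kappa_0+(r_0-1)r/d_B$.

The proximity theorem now provides an integer solution with
$\kappa\leq\kappa_0$. For this solution,
\[
(r,z)=\sum_yx_y\,(1,y)+(\kappa_0-\kappa)\,(d_B,d_B\one_B).
\]
Since $d_B\one_B\in\Sigma_{d_B}$, the vector $z$ is a sum of $r$ elements of
$\Sigma_1$.
\end{proof}

\begin{theorem}[Size of the first robust replica]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Every economy with $m$ goods and $R(\M)\neq\varnothing$ satisfies
\[
\rho(\M)\leq m^{m2^{m-1}}+2^{O(m^2)}.
\]
\item[(ii)] There is an absolute constant $C$ such that, for all sufficiently
large $m$, there are an integer $\Lambda\geq2^{2^m/m^C}$ and an economy $\M$ with
$m$ goods and two incumbents for which:
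\begin{enumerate}
\item[(a)] $v_i(S)\in\{|S|-1,|S|\}$ for both incumbents and all $S$;
\item[(b)] for every $r$, the replica $\M^r$ has a competitive equilibrium and
$\Gamma_r(\M)\leq m^2$;
\item[(c)] if $\Lambda$ divides $r$, then $\M^r$ is robust;
\item[(d)] if $\Lambda$ does not divide $r$, then $\M^r\oplus w$ has no
competitive equilibrium for some single-minded $w$.
\end{enumerate}
\end{enumerate}
Consequently, $\log_2\log_2\bar\rho(m)=m+O(\log m)$.
\end{theorem}

\begin{proof}
(i) The least common multiple $\Lambda_0$ of the $2^m$ periods in
\eqref{eq:period} is at most $m^{m2^{m-1}}$. Let $r$ be a multiple of $\Lambda_0$
with $r\geq(m+1)\tau$. The level sets of any $z\in Q_r$ form a chain, so they take
at most $m+1$ distinct values. One value occurs at least $\tau$ times, and
Lemma~\ref{lem:pump} gives $z\in\Sigma_r$. Thus $r\in R(\M)$ by
Lemma~\ref{lem:tiling}, and $\rho(\M)\leq\Lambda_0+(m+1)\tau$.

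(ii) Let $s=2^{40}$ and $c=2s$. Let $\ell$ be the least multiple of $s$ with
$\ell\geq m/40$, and put $k=2\ell+s-1$. Then
\[
s^\ell\geq2^m,
\qquad
2k+c\leq m/10+8s.
\]
Take $A=\{1,\dots,m\}$ and form $\lfloor m/2\rfloor$ couples. The number of
couples contained in a uniformly random subset of $A$ is binomial with mean
$\lfloor m/2\rfloor/4$. By Chebyshev's inequality, for large $m$ at least
$2^{m-1}$ subsets contain $2k+c$ or more couples.

Choose a prime $P$ with $m<P\leq2m$. Classify these subsets $B$ by their size and
by the residues
\[
\sum_{a\in B}a^j \pmod P,\qquad j=1,\dots,2c.
\]
A largest class $\Code$ has
\begin{equation}
\label{eq:J}
J:=|\Code|\geq\frac{2^{m-1}}{(m+1)(2m)^{2c}}
\end{equation}
members, all of one size $h$.

Suppose that $B,B'\in\Code$ and $d:=|B\setminus B'|\leq2c$. The sets
$B\setminus B'$ and $B'\setminus B$ both have $d$ elements, and their first $d$
power sums agree modulo $P$. For large $m$ we have $P>2c$. Newton's identities
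then show that the two sets are the root sets of the same polynomial modulo $P$.
They are disjoint, so both are empty. Hence distinct members of $\Code$ satisfy
$|B\setminus B'|>2c$. Since $J\geq2$ for large $m$, this also gives $h\leq m-2$.

List the members of $\Code$ as $B_0,\dots,B_{J-1}$. Because
$J\leq2^m\leq s^\ell$, we can attach to $B_u$ the matrix $G_u$ of
Lemma~\ref{lem:counter}. Proposition~\ref{prop:embed} yields an economy in which
$R(\M)$ is the set of positive multiples of
\[
\Lambda:=\lcm(K,K+1,\dots,K+J-1).
\]
It also gives (a), (c), (d), and the existence of equilibrium in (b). The regret
bound in (b) follows from Proposition~\ref{prop:approx}, since $R(\M)$ is
nonempty and $q(A)=m$.

It remains to bound $\Lambda$. The beta integral gives
\[
\sum_{u=0}^{J-1}\binom{J-1}{u}\frac{(-1)^u}{K+u}
=\int_0^1t^{K-1}(1-t)^{J-1}\,dt
=\frac1K\prod_{u=1}^{J-1}\frac{u}{K+u}.
\]
Multiplying by $\Lambda$ produces a positive integer. Since $K\geq s^\ell\geq J\geq2$,
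\[
\Lambda\geq K\prod_{u=1}^{J-1}\frac{K+u}{u}\geq2^J.
\]
Together with \eqref{eq:J}, this proves (ii) with $C=2c+2$.
\end{proof}

The constant $C$ obtained here is very large, and we have not tried to optimize
it.

\section{Economic interpretation}
\label{sec:interp}

We now examine which features of the economy are responsible for the delay.

\subsection{Complementarities among the incumbents}

A valuation is \emph{subadditive} if $v(S\cup S')\leq v(S)+v(S')$ for all $S,S'$.
It is \emph{submodular} if the marginal value of a good weakly decreases as the
bundle grows; this implies subadditivity. With subadditive incumbents, the full
market is the only submarket that matters, and one level of exponentiation
disappears.

\begin{theorem}[Subadditive incumbents]
\label{thm:subadditive}
If $\M$ is approximately robust and its incumbents are subadditive, then
$R(\M)\neq\varnothing$ and $\rho(\M)\leq m^{m/2}$. There are economies with $m$
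goods and two identical submodular incumbents for which
$R(\M)\neq\varnothing$ and $\rho(\M)\geq m^{(1/2-o(1))m}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:approx}, $\M$ is additive in the limit. If $S$ is tight
for $i$ and $S'\subseteq S$, then
\[
q(S)=v_i(S)\leq v_i(S')+v_i(S\setminus S')\leq q(S')+q(S\setminus S')=q(S),
\]
so $S'$ is tight as well. Hence $Q_r\subseteq\Sigma_r$ as soon as
$r\one_A\in\Sigma_r$. By \eqref{eq:period}, this holds for $r=d_A\leq m^{m/2}$.

For the lower bound we may assume that $m$ is large and even, because adding a
good that nobody values does not change $R(\M)$. Let $b=\lceil m^{2/3}\rceil$ and
$k=m-b$. \citet{AlonVu1997} prove that there is an invertible $k\times k$ matrix
$W$ with entries $\pm1$ whose inverse has an entry of absolute value
$\chi\geq k^{(1/2-o(1))k}$. Every coordinate vector is half the difference of two
vectors in $\{-1,1\}^k$. So for some $\sigma\in\{-1,1\}^k$, the vector
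$W^{-1}\sigma$ has an entry of absolute value at least $\chi$.

The kernel of $G=(W\mid\sigma)$ is spanned by $(W^{-1}\sigma,-1)$. Every nonzero
integer vector in it therefore has $\ell_1$-norm at least $\chi$. Negate columns
so that the kernel contains a nonzero integer vector $x\geq0$. Then negate each
row independently with probability $\frac12$, which preserves the kernel. By
Hoeffding's inequality, the probability that some column sum lies outside
$[-b,b]$ is at most $2(k+1)e^{-b^2/(2k)}<1$. Fix signs for which none does.

Take one good for each row and $b$ extra goods. For a column $g$, let $P_g$ be the
set of rows in which it equals $1$. Our choice of signs gives
$0\leq m/2-|P_g|\leq b$. Both incumbents value $S$ at $\min\{|S|,m/2\}$, except
that we subtract $\frac12$ when $|S|=m/2$ and the row goods in $S$ do not form
one of the sets $P_g$. The marginal value of a good added to a set of size $j$ is
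$1$ for $j<m/2-1$, lies in $\{\frac12,1\}$ for $j=m/2-1$, lies in
$\{0,\frac12\}$ for $j=m/2$, and is $0$ for larger $j$. The valuation is thus
monotone and submodular, and it is at most $q=\one_A$. As above, $r\in R(\M)$
exactly when $r\one_A\in\Sigma_r$.

A division of $r\one_A$ into tight bundles consists of $2r$ bundles of size $m/2$.
Each row good lies in exactly half of them, so the corresponding $2r$ columns sum
to zero. Hence $2r\geq\chi\geq m^{(1/2-o(1))m}$.

Finally, let $r=\sum_gx_g$ and give $P_g$ to $2x_g$ agents for each column $g$.
Every row good is used $r$ times. Raising all bundles to size $m/2$ takes $rb$
further units, and at most $b$ for any one agent. Supply them agent by agent,
running cyclically through the extra goods. This shows that
$r\one_A\in\Sigma_r$, so $R(\M)\neq\varnothing$.
\end{proof}

\subsection{The size of the entrant}

The entrant in Theorem~\ref{thm:main} wants every copy of certain goods. The
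doubly exponential delay does require entrants who nearly exhaust some good.
Suppose that $R(\M)\neq\varnothing$ and that $d_A$ divides $r$. Suppose also that,
at prices $q$, the entrant has a utility-maximizing bundle that leaves at least
$\tau$ copies of each good. Then $A$ occurs at least $\tau$ times among the level
sets of the remaining supply. By Lemma~\ref{lem:pump}, that supply can be divided
into tight bundles, and we obtain an equilibrium at prices $q$.

\subsection{Which replicas are robust}

A larger replica need not be more robust than a smaller one. In fact, closure
under addition is the only general restriction on $R(\M)$.

\begin{corollary}[Possible sets of robust replicas]
A nonempty set of positive integers equals $R(\M)$ for some economy $\M$ if and
only if it is closed under addition. Two incumbents always suffice.
\end{corollary}

\begin{proof}
Necessity is part of Lemma~\ref{lem:tiling}. Conversely, an additively closed
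set of positive integers has finitely many generators. Take disjoint directed
cycles whose lengths are these generators, and let $G$ be their vertex--arc
incidence matrix, with a zero column for a loop. A vector in the kernel of $G$ is
constant on each cycle, so $Z(G)$ is the given set. If $G$ has $k$ rows, apply
Proposition~\ref{prop:embed} with $c=2$, with $A$ consisting of $2k+2$ couples,
and with $\Code=\{A\}$.
\end{proof}

\section{Relation to existing results}
\label{sec:existing}

\subsection{Replication and exact existence}

The robustness notion, its characterization by additivity, and the canonical
entrant are due to \citet{Yang2026}, who leaves replicas as a direction for
further work. We know of no earlier bound on the first robust replica.

The closest earlier results on replication concern a closed population.
\citet{KW1982} obtain nonempty cores for partitioning games along the multiples
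of a fixed replication number. The corresponding statement for our model follows
from the linear program of \citet{BM1997}. At optimal nonnegative dual prices,
the supply $\one_A$ is a sum of convex combinations of demanded bundles.
Lemma~\ref{lem:vertex} then gives an equilibrium in a replica of size at most
$m^{m/2}$. For a given economy, ordinary existence thus requires clearing the
denominators of one linear program. Theorem~\ref{thm:main} shows that robustness
can require clearing those of $2^m/m^{O(1)}$ programs at once. The regret bound
in Proposition~\ref{prop:approx} is an instance of the argument of
\citet{Starr1969}.

\subsection{Sources of the techniques}

The crossing pairs in Example~\ref{ex:parity} are a familiar source of
integrality gaps with two bidders; see \citet{FV2010}. The use of Hadamard
matrices to obtain superexponential solutions from small coefficients goes back
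to \citet{Hastad1994} and \citet{AlonVu1997}. The lower bound in
Theorem~\ref{thm:subadditive} adapts the latter paper's result, which Alon and Vu
themselves apply to indecomposable regular multihypergraphs. A recent preprint
\citep{Denominators2026} constructs small binary matrices with prescribed
denominators. Lemma~\ref{lem:counter} is a statement of the same kind, tailored
to columns with boundedly many nonzero entries. The family $\Code$ is built by
the method of \citet{GS1980} for constant-weight codes, and the integral bound
on a least common multiple follows \citet{Nair1982}.

Matrix constructions of this kind cannot by themselves exceed the determinant
bound $m^{m/2}$. The second exponential comes from
Proposition~\ref{prop:embed}, which fits exponentially many of them into two
valuations on the same goods while keeping every other residual supply
divisible into tight bundles.

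\section{Conclusion}
\label{sec:conclusion}

Replication extends universal entry robustness to some economies whose aggregate
welfare is not additive. When it does, the first robust replica has size
$2^{2^{m+O(\log m)}}$ in the worst case, even though total regret after entry is
bounded uniformly from the first replica onward. For subadditive incumbents, the
worst case is $m^{(1/2+o(1))m}$.

Our bounds place $\log_2\bar\rho(m)$ between $2^m/m^{O(1)}$ and $O(2^mm\log m)$.
The correct polynomial factor remains open.

\end{document}
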